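\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{titlesec}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ep}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Transport as Stable Matching:\\
{\large Implicit Transfers in Markets without Money}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We connect stable matching without money to utilitarian optimal transport, with no alignment of preferences. Each agent has a major characteristic in $\R^d$ and minor traits that enter utility with a small weight; given the traits, the major characteristic has a density. Suppose that, as the weight vanishes, major characteristics are matched one-to-one and preferences over them are smooth and nonsatiated at the matches formed. Then, in the limit and conditional on major characteristics, stability sorts the traits exactly as a market with transferable utility would. The two sides' tastes receive welfare weights that depend on the major characteristics alone. The hypotheses hold for vertical quality, and for distance when the two sides occupy different locations. The result extends to sufficiently large finite random markets. For additive quality independent of traits, we prove nonasymptotic welfare bounds of optimal order when tastes are aligned or the two quality distributions coincide.
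\end{abstract}

\section{Introduction}

Matching theory has two basic models. In that of Shapley and Shubik (1971) and Becker (1973), partners can pay each other, and equilibrium solves an optimal transport problem: it maximizes total surplus. In that of Gale and Shapley (1962), they cannot, and it is unclear what a stable matching maximizes.

Echenique, Root, and Sandomirskiy (2024), henceforth ERS, answer this question for aligned preferences, where both partners evaluate a match by a common index. Stability then arises as a limit of transport problems whose planner has an extreme taste for inequality, and it can cost half of utilitarian welfare. Their work raises two questions. Is there a transport problem behind stability when the two sides disagree? And how much of the conflict with welfare survives when agents differ along several dimensions of unequal importance?

We answer both for markets in which one dimension dominates. Each agent has a continuously distributed \emph{major characteristic}, such as quality or location, and \emph{minor traits} whose weight in utility is a small number $\ep$. Neither part of preferences needs to be aligned. Our main result (Theorem~\ref{th_main}) is that the major characteristic then serves as money. As $\ep\to0$, among agents with given major characteristics, stable matchings maximize a weighted sum of the two sides' tastes for traits, and rescaled payoffs satisfy the core constraints of the corresponding assignment game. The theorem requires that, in the limit, major characteristics be matched one-to-one and that preferences over them be smooth and nonsatiated. It assumes no smoothness of the matching itself.

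The welfare weights can be computed. When the major characteristic is quality, the implicit planner maximizes total willingness to pay, measured in percentiles of the partner's quality. When the two sides have the same tastes for traits, the weights drop out and the planner is utilitarian. So a single stable matching can treat the major characteristic as the inequality-loving planner of ERS would, and treat the minor traits as a utilitarian would.

Two further results make this quantitative. Suppose that quality is additive, is independent of traits, and has densities of bounded variation. If tastes are aligned, or if both sides have the same quality distribution on an interval, then every stable matching loses at most $C\ep^2$ of welfare, although the stakes are of order $\ep$ (Theorem~\ref{th_welfare}). The constant is explicit and the order is optimal. Second, Theorem~\ref{th_main} extends to random markets with $n$ agents per side once $n\ep^d\to\infty$, a condition that is sharp for $d=1$. In somewhat larger markets it also survives bounded idiosyncratic shocks that are much bigger than $\ep$ (Theorem~\ref{th_finite}).

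\paragraph{Related literature.}
Apart from alignment, the established route from stability to transport uses pair-specific extreme-value shocks. They lead to the equations of entropic optimal transport (Dagsvik, 2000; Menzel, 2015; P\k{e}ski, 2017), and P\k{e}ski recovers the transferable-utility outcome as the noise vanishes. See also Ashlagi, Braverman, and Zhao (2023) and the survey by Fahli and Galichon (2026). These are the closest results to ours. They rest on the tails of unbounded shocks, whereas Theorem~\ref{th_main} involves no shocks and no parametric assumption. Lee (2017) and Lee and Yariv (2014) obtain efficiency with independent idiosyncratic tastes, where almost everyone can have a nearly ideal partner. Our traits are scarce and have to be priced.

P\k{e}ski (2011) derives differential equations for differentiable stable matchings. Proposition~\ref{pr_weights} gives first-order conditions of this kind without assuming differentiability. Crawford and Knoer (1981) approximate transfers by finely spaced contract terms; in our model a given couple has only one way to match. Echenique and Galichon (2017) ask when a stable matching is an equilibrium with transfers for a suitable cardinal representation; here the representation is given.

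The idea that partners trade status for other attributes goes back at least to Merton (1941), and Banerjee, Duflo, Ghatak, and Lafortune (2013) study such implicit prices in a stable matching model. Cutoffs act as prices in Azevedo and Leshno (2016), as do waiting times in Ashlagi, Leshno, Qian, and Saberi (2022). Carlier, Galichon, and Santambrogio (2010) analyze a similar separation of scales within optimal transport. On the technical side, our key step follows the principle that strict convexity turns weak convergence into strong convergence (Visintin, 1984). The covering inequalities that we use are relatives of G\"ardenfors's (1975) observation that a stable matching loses no majority vote.

\section{Motivation}\label{sec_motivation}

Consider students and school seats. Each student has a trait $a\in\{1,2\}$ and each seat a trait $b\in\{1,2\}$, with the two values equally common. Both partners receive $\ep q(a,b)$, where
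\begin{equation}\label{eq_q}
q(1,1)=1,\qquad q(1,2)=q(2,1)=\tfrac34,\qquad q(2,2)=0.
\end{equation}
The stable matching pairs equal traits, and the average of $q$ is $1/2$. Pairing different traits would give $3/4$ to everyone. This is the conflict identified by ERS.

Now give each student a score $s$ and each seat a quality $t$, both uniform on $[0,1]$ and independent of traits. The student's utility is $t+\ep q(a,b)$ and the school's is $s+\ep q(a,b)$. The natural guess is that agents sort by quality and then pair equal traits as before. This matching is not stable. A student $(s,1)$ and a seat $(t,2)$ block it whenever
\[
\ep/4<t-s<3\ep/4 .
\]
The student gives up some match quality for a better school. The school accepts a lower score for a better match. The gap $t-s$ works as a payment, and an acceptable payment exists because the new match raises surplus.

The payment, however, is not a term that two given agents can negotiate. To pay more is to choose another partner, who has another outside option. The calculation above used the fact that outside options were linear in quality. In an unknown stable matching they might form a staircase with steps of size $\ep$, and such a distortion is as large as the tastes under study. The main work in the paper is to rule this out.

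\section{Stability and transfers}\label{sec_model}

The type spaces are $X=S\times A$ and $Y=T\times B$, where $S,T\subset\R^d$ are compact and $A,B$ are compact metric spaces. In types $x=(s,a)$ and $y=(t,b)$, we call $s,t$ the \textbf{major characteristics} and $a,b$ the \textbf{traits}. The populations are probability measures $\mu$ on $X$ and $\nu$ on $Y$, with marginals $\mu_S,\mu_A$ and $\nu_T,\nu_B$. We assume that major characteristics have densities conditional on traits:
\[
\mu\ll \mathrm{Leb}\otimes\mu_A,\qquad \nu\ll\mathrm{Leb}\otimes\nu_B .
\]
The conditional distributions of traits are denoted by $\mu_s$ and $\nu_t$, and the densities of $\mu_S$ and $\nu_T$ by $f$ and $g$.

If $x$ and $y$ are matched, they receive, respectively,
\[
U_\ep(x,y)=U(s,t)+\ep\,\phi(x,y)\qquad\text{and}\qquad V_\ep(x,y)=V(s,t)+\ep\,\psi(x,y).
\]
Here $U,V$ are Lipschitz on $\R^d\times\R^d$ and the \textbf{tastes} $\phi,\psi$ are continuous. No relation among these four functions is assumed.

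\paragraph{Stability.}
A \textbf{matching} is a probability measure on $X\times Y$, and $\Pi(\mu,\nu)$ is the set of matchings with marginals $\mu,\nu$. A matching $\pi$ is \textbf{$\delta$-stable} if there are no $(x,y),(x',y')\in\supp\pi$ with
\[
U_\ep(x,y')>U_\ep(x,y)+\delta\qquad\text{and}\qquad V_\ep(x,y')>V_\ep(x',y')+\delta .
\]
It is \textbf{stable} if this holds with $\delta=0$. Stable matchings exist (Greinecker and Kah, 2021).

The \textbf{base market} has populations $\mu_S,\nu_T$ and utilities $U,V$. Let $\Omega$ be the open set of pairs $(s,t)$ near which $U,V$ are continuously differentiable, with $\nabla_tU\ne0$ and $\nabla_sV\ne0$. A matching $\sigma$ of the base market is \textbf{nonsatiated} if $\sigma(\Omega)=1$. It is \textbf{one-to-one} if there are Borel maps $\theta,\theta^{-1}$ such that $t=\theta(s)$ and $s=\theta^{-1}(t)$ for $\sigma$-almost all $(s,t)$. It is \textbf{regular} if it has both properties. Section~\ref{sec_applications} gives two classes of markets in which every stable base matching is regular.

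\subsection{Stability, transfers, and optimal transport}

For a stable base matching $\sigma$, define the payoffs
\[
u(s)=\min\{U(s,t)\colon (s,t)\in\supp\sigma\},\qquad v(t)=\min\{V(s,t)\colon (s,t)\in\supp\sigma\},
\]
with $\min\emptyset=+\infty$. Recall that a function is approximately differentiable at a point if it is differentiable along a set that has Lebesgue density one there.

\begin{proposition}\label{pr_weights}
Let $\sigma$ be a stable nonsatiated base matching. For $\sigma$-almost all $(s,t)$, we have $u(s)=U(s,t)$ and $v(t)=V(s,t)$, the functions $u$ and $v$ are approximately differentiable at $s$ and $t$, and there is a unique $\omega=\omega(s,t)\in(0,1)$ such that
\begin{equation}\label{eq_foc}
\omega\,(\nabla u-\nabla_sU)=(1-\omega)\,\nabla_sV,\qquad (1-\omega)\,(\nabla v-\nabla_tV)=\omega\,\nabla_tU .
\end{equation}
\end{proposition}

If $\sigma$ is regular, we attach these numbers to individuals, writing $\omega_X(s)=\omega(s,\theta(s))$ and $\omega_Y(t)=1-\omega(\theta^{-1}(t),t)$. We call them the \textbf{welfare weights} and define the \textbf{surplus}
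\[
\Phi(x,y)=\omega_X(s)\,\phi(x,y)+\omega_Y(t)\,\psi(x,y).
\]

Now let $\ep_k\downarrow0$, and let $\pi_k$ be stable for the utilities $U_k=U_{\ep_k}$ and $V_k=V_{\ep_k}$. To cover finite markets, we allow a little more. Call a sequence $\pi_k$ \textbf{asymptotically stable} if $\pi_k$ is $\delta_k$-stable for $U_k,V_k$ with $\delta_k=o(\ep_k)$, and its marginals converge to $\mu,\nu$ in total variation. Let $u_k(x)$ and $v_k(y)$ be the lowest utilities of $x$ and $y$ on $\supp\pi_k$, again with $\min\emptyset=+\infty$. For a couple with major characteristics $(s,t)$, define the rescaled payoffs of arbitrary traits $a',b'$ by
\[
\hat u_k(a')=\omega_X(s)\,\frac{u_k(s,a')-U(s,t)}{\ep_k},\qquad
\hat v_k(b')=\omega_Y(t)\,\frac{v_k(t,b')-V(s,t)}{\ep_k}.
\]
We write $o_P(1)$ for a quantity that tends to zero in probability.

\begin{theorem}\label{th_main}
Let $\pi_k$ be asymptotically stable and converge weakly to $\pi$. Then the distribution $\sigma$ of $(s,t)$ under $\pi$ is stable in the base market. If $\sigma$ is regular, the following hold.
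\begin{enumerate}
\item For $\sigma$-almost all $(s,t)$, the conditional distribution of traits $\pi(\,\cdot\mid s,t)$ solves the optimal transport problem
\begin{equation}\label{eq_ot}
\max_{\gamma\in\Pi(\mu_s,\nu_t)}\int_{A\times B}\Phi(s,a,t,b)\diff\gamma(a,b).
\end{equation}
\item Draw $(s,a,t,b)$ from $\pi_k$, and then draw $(a',b')$ from any measurably chosen coupling of $\mu_s$ and $\nu_t$. Then
\begin{align*}
\hat u_k(a)+\hat v_k(b)&=\Phi(s,a,t,b)+o_P(1),\\
\hat u_k(a')+\hat v_k(b')&\ge\Phi(s,a',t,b')-o_P(1).
\end{align*}
\end{enumerate}
\end{theorem}

Stability says only that one member of each potential couple is content. Part~2 upgrades this to an inequality for the \emph{sum} of their payoffs, which is the no-blocking condition of a market with transfers. The tolerance $o(\ep_k)$ cannot be relaxed to $O(\ep_k)$, since every way of assigning traits over a stable base matching is $O(\ep_k)$-stable.

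By compactness, every sequence of matchings has limit points. Suppose that the base market has a unique stable matching, that it is regular, and that \eqref{eq_ot} has a unique solution almost everywhere. Then all stable matchings have the same limit, however many stable matchings the market for traits would have on its own.

\begin{corollary}\label{cor_aligned}
Suppose that every stable base matching is regular, that traits are independent of major characteristics, and that $\phi=\psi=q(a,b)$. As $\ep\to0$, every limit point of the distribution of $(a,b)$ under stable matchings maximizes $\int q\diff\gamma$ over $\Pi(\mu_A,\nu_B)$.
\end{corollary}

Indeed, the weights add up to one, so $\Phi=q$ in \eqref{eq_ot}. The corollary complements the main theorem of ERS. They obtain stable matchings as limits of optimal transport plans. Conversely, every transport problem with continuous surplus on compact spaces is solved by a limit of stable matchings.

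The proof of Theorem~\ref{th_main} is in Appendix~\ref{app_proofs}. Its central step shows that payoffs are linear at scale $\ep$. In suitable units, let $P(z)$ be the extra payoff that an agent on side $X$ commands by being $z$ units more attractive, and define $Q(w)$ likewise for his partner. Stability implies that $P(z)\ge w$ or $Q(w)\ge z$. Hence the regions under the two graphs cover every square $[0,L]^2$. On the other hand, \eqref{eq_foc} implies that the average slopes of $P$ and $Q$ are at most one. The two regions thus have just enough area to cover the square, and none can be wasted outside it. This forces $P(z)=z$ and $Q(w)=w$.

\subsection{Welfare of stable matchings}

For additive quality, we can dispense with the limit. Let $d=1$, let traits be independent of major characteristics, and let
\begin{equation}\label{eq_additive}
U_\ep=t+\ep\,\phi(a,b),\qquad V_\ep=s+\ep\,\psi(a,b),\qquad 0\le\phi,\psi\le1 .
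\end{equation}
Average utility under $\pi$ is a constant plus $\ep W(\pi)$, where $W(\pi)=\frac12\int(\phi+\psi)\diff\pi$. Let $W^*$ be the maximum of $W$ over all of $\Pi(\mu,\nu)$. Write $\|f'\|$ for the total variation of $f$ on $\R$; it equals $2\sup f$ if $f$ is unimodal.

\begin{theorem}\label{th_welfare}
In the market \eqref{eq_additive}, let $f,g$ have bounded variation. For every $\ep>0$ and every stable $\pi\in\Pi(\mu,\nu)$:
\begin{enumerate}
\item If $\phi=\psi$, then $W(\pi)\ge W^*-\frac{\ep}{12}\big(\|f'\|+\|g'\|\big)$.
\item If $f=g$ and the support of $f$ is an interval, then $W(\pi)\ge W^*-\ep\|f'\|$ for arbitrary $\phi,\psi$.
\end{enumerate}
\end{theorem}

Part~1 covers the motivating specification of ERS without shocks, when its vertical terms are independent of the attributes that determine match quality. They note that vertical terms can be absorbed into the common index. The theorem shows that these terms also limit the cost of stability. For example, if qualities are uniform with a range ten times that of tastes, the loss is at most $1/30$ of the range of tastes.

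\begin{example}[The order is optimal]
Take the market of Section~\ref{sec_motivation} with $\ep\le1$. Both sides rank matches by $s+t+\ep q$. Consider the agents with trait $1$ and quality above $1-\ep/8$; they have mass $\ep/16$ on each side. Two of them generate an index above $2+3\ep/4$, which only couples with traits $(1,1)$ can reach. Hence, on at least one side, all of them are in such couples. If couples with traits $(1,1)$ have mass $m$, then $W=3/4-m/2$. So $W(\pi)\le W^*-\ep/32$ for every stable $\pi$.
\end{example}

\subsection{Finite markets}

Draw $n$ agents independently from each of $\mu$ and $\nu$, and let $\ep_n\downarrow0$. If $i$ and $j$ are matched, they receive
\[
U_{\ep_n}(x_i,y_j)+\xi_{ij}\qquad\text{and}\qquad V_{\ep_n}(x_i,y_j)+\eta_{ij}.
\]
The pairs of shocks $(\xi_{ij},\eta_{ij})$ are i.i.d., independent of types, and bounded above; we normalize them to be nonpositive. All partners are acceptable. We identify a matching with the empirical distribution of its couples' types. Let $\Pi^*$ be the set of $\pi\in\Pi(\mu,\nu)$ that have a stable, regular base matching and satisfy part~1 of Theorem~\ref{th_main}.

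\begin{theorem}\label{th_finite}
Suppose that every stable base matching is regular, and that either
\begin{enumerate}
\item there are no shocks and $n\ep_n^d\to\infty$; or
\item for some $c,\beta>0$ we have $\Pr(\xi_{ij}>-\rho,\ \eta_{ij}>-\rho)\ge c\rho^\beta$ for all small $\rho>0$, and $n\ep_n^{d+\beta}/\ln n\to\infty$.
\end{enumerate}
Then the largest Prokhorov distance from a stable matching of the finite market to $\Pi^*$ tends to zero in probability.
\end{theorem}

The independent uniform shocks in the simulations of ERS have $\beta=2$. Their large-market theorem constructs one approximately stable matching. Theorem~\ref{th_finite} concerns all exactly stable ones, including the outcomes of deferred acceptance.

\begin{example}[The market size is sharp for $d=1$]
Sample the market of Section~\ref{sec_motivation} without shocks, and suppose that $n\ep_n\le C$. If the quality gap below rank $i$ exceeds $\ep_n$ on both sides, stability matches the top $i$ agents of the two sides among themselves. If this is also true of the gap above rank $i$, the two agents of rank $i$ are matched together. For $1<i<n$, this event has probability $(1-2\ep_n)^{2n}\ge e^{-4C}-o(1)$ and is independent of traits. So the expected share of couples with traits $(1,1)$ stays bounded away from zero, whereas it is zero in $\Pi^*$.
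\end{example}

\section{Vertical and spatial markets}\label{sec_applications}

We first consider quality. Let $S,T$ be intervals, and let $U,V$ be continuously differentiable with $\partial_tU>0$ and $\partial_sV>0$ on $S\times T$. Two couples with $s>s'$ and $t<t'$ are blocked by $(s,t')$. So the only stable base matching is the assortative one, and it is regular. We have $\theta'(s)=f(s)/g(t)$ for $\sigma$-almost all $(s,t)$. Differentiating $u(s)=U(s,\theta(s))$ and using \eqref{eq_foc} gives the weights.

\begin{corollary}\label{cor_vertical}
In this market, as $\ep\to0$, every limit point of stable matchings is assortative in quality and, given almost any matched qualities $(s,t)$, maximizes over $\Pi(\mu_s,\nu_t)$ the expectation of
\[
\frac{g(t)}{\partial_tU(s,t)}\,\phi+\frac{f(s)}{\partial_sV(s,t)}\,\psi .
\]
\end{corollary}

To first order, an agent would give up $\ep\phi/\partial_tU$ units of a partner's quality for the taste $\ep\phi$, and multiplying by $g(t)$ converts this to percentiles. So rank is the currency. With additive quality, the side whose qualities are more dispersed receives more weight. In the limit, this weight is the same whichever side proposes.

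Next consider the spatial market of ERS, with $U=V=-\|s-t\|$ on $\R^d$. Suppose that $\mu_S$ and $\nu_T$ are mutually singular, as when homes and workplaces lie in different districts. Every base matching is then nonsatiated. For a stable one, Proposition~\ref{pr_weights} gives $\omega\nabla u=(t-s)/\|t-s\|$ and $u(s)=-\|t-s\|$. Hence $t=s-u(s)\nabla u(s)/\|\nabla u(s)\|$ is a function of $s$, and symmetrically $s$ is a function of $t$. This is the argument by which Gangbo and McCann (1996) recover a transport map from its potential.

\begin{corollary}\label{cor_spatial}
In the spatial market with mutually singular locations, every stable base matching is regular, and the weights are $\omega_X=1/\|\nabla u\|$ and $\omega_Y=1/\|\nabla v\|$.
\end{corollary}

Here the currency is commuting distance. If $s$ is uniform on $[-1,0]$ and $t$ is uniform on $[0,2]$, then $\theta(s)=-2s$ and $u(s)=3s$. In the limit, traits are sorted to maximize the expectation of $\frac13\phi+\frac23\psi$.

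\subsection{Discussion}

\emph{The role of the assumptions:} A currency has to be divisible and desired. Without divisibility, Theorem~\ref{th_main} fails, as the first market of Section~\ref{sec_motivation} shows. It also fails under satiation. Let $U=V=-\|s-t\|$, let $\mu_S=\nu_T$, and add independent traits with tastes \eqref{eq_q}. The matching with $t=s$ and $b=a$ is stable for every $\ep$: agents with trait $1$ have their ideal partners, and those with trait $2$ cannot do better among themselves. Its base matching is one-to-one, yet it sorts traits inefficiently.

\medskip
\emph{Scope:} Theorem~\ref{th_main} does not say that major characteristics are matched efficiently, and ERS show that they need not be. It gives no rate of convergence; we obtain one only in the setting of Theorem~\ref{th_welfare}. We do not know whether the one-to-one assumption can be dropped.

\section*{References}
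{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Ashlagi, I., M. Braverman, and G. Zhao (2023). Welfare distribution in two-sided random matching markets. arXiv:2302.08599.
\item Ashlagi, I., J. Leshno, P. Qian, and A. Saberi (2022). Price discovery in waiting lists: A connection to stochastic gradient descent. Working paper.
\item Azevedo, E., and J. Leshno (2016). A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy} 124.
\item Banerjee, A., E. Duflo, M. Ghatak, and J. Lafortune (2013). Marry for what? Caste and mate selection in modern India. \emph{American Economic Journal: Microeconomics} 5.
\item Becker, G. (1973). A theory of marriage: Part I. \emph{Journal of Political Economy} 81.
\item Carlier, G., A. Galichon, and F. Santambrogio (2010). From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM Journal on Mathematical Analysis} 41.
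\item Chabrillac, Y., and J.-P. Crouzeix (1987). Continuity and differentiability properties of monotone real functions of several real variables. \emph{Mathematical Programming Study} 30.
\item Crawford, V., and E. Knoer (1981). Job matching with heterogeneous firms and workers. \emph{Econometrica} 49.
\item Dagsvik, J. (2000). Aggregation in matching markets. \emph{International Economic Review} 41.
\item Echenique, F., and A. Galichon (2017). Ordinal and cardinal solution concepts for two-sided matching. \emph{Games and Economic Behavior} 101.
\item Echenique, F., J. Root, and F. Sandomirskiy (2024). Stable matching as transport: A welfarist perspective on market design. arXiv:2402.13378.
\item Fahli, A., and A. Galichon (2026). Optimal transport in economics. arXiv:2609.06277.
\item Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.
\item Gale, D., and L. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69.
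\item Gangbo, W., and R. McCann (1996). The geometry of optimal transportation. \emph{Acta Mathematica} 177.
\item G\"ardenfors, P. (1975). Match making: Assignments based on bilateral preferences. \emph{Behavioral Science} 20.
\item Greinecker, M., and C. Kah (2021). Pairwise stable matching in large economies. \emph{Econometrica} 89.
\item Lee, S. (2017). Incentive compatibility of large centralized matching markets. \emph{Review of Economic Studies} 84.
\item Lee, S., and L. Yariv (2014). On the efficiency of stable matchings in large markets. Working paper.
\item Menzel, K. (2015). Large matching markets as two-sided demand systems. \emph{Econometrica} 83.
\item Merton, R. (1941). Intermarriage and the social structure: Fact and theory. \emph{Psychiatry} 4.
\item P\k{e}ski, M. (2011). Smooth stable matching. Working paper.
\item P\k{e}ski, M. (2017). Large roommate problem with non-transferable random utility. \emph{Journal of Economic Theory} 168.
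\item Shapley, L., and M. Shubik (1971). The assignment game I: The core. \emph{International Journal of Game Theory} 1.
\item Visintin, A. (1984). Strong convergence results related to strict convexity. \emph{Communications in Partial Differential Equations} 9.
\end{list}}

\appendix
\section{Proofs}\label{app_proofs}

We use two facts from real analysis. First, a real function on $\R^d$ that is nondecreasing in each coordinate is differentiable almost everywhere (Chabrillac and Crouzeix, 1987). Second, a function that is approximately differentiable almost everywhere on a measurable set agrees with a continuously differentiable function outside a subset of arbitrarily small measure (Federer, 1969, Theorem~3.1.16). Their gradients then agree almost everywhere on the set where the functions do.

\subsection{Proof of Proposition~\ref{pr_weights}}

Let $\Gamma=\supp\sigma$. By stability,
\begin{equation}\label{eq_base_cover}
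u(s)\ge U(s,t)\quad\text{or}\quad v(t)\ge V(s,t)\qquad\text{for all } s,t\in\R^d .
\end{equation}
Since $v(t)\le V(s,t)$ on $\Gamma$, it follows that
\begin{equation}\label{eq_base_mono}
(s,t)\in\Gamma\ \text{ and }\ V(s',t)>V(s,t)\quad\Longrightarrow\quad u(s')\ge U(s',t).
\end{equation}

Cover $\Omega$ by countably many products $O$ of two open balls, with $\overline O\subset\Omega$, each so small that some basis $e_1,\dots,e_d$ satisfies $\nabla_sV\cdot e_i>0$ on $O$. Fix such an $O$, and choose a linear function $\ell$ with $\nabla_sU\cdot e_i+\ell(e_i)\ge0$ on $O$ for all $i$. Let $E$ be the projection of $\Gamma\cap O$ on the first factor. Suppose that $(s,t)\in\Gamma\cap O$, that $s'\in E$, and that $s'-s\ne0$ is a nonnegative combination of the $e_i$. Then \eqref{eq_base_mono} gives
\[
u(s')+\ell(s')\ge U(s',t)+\ell(s')\ge U(s,t)+\ell(s)\ge u(s)+\ell(s).
\]
So $u+\ell$ is bounded on $E$ and monotone in the coordinates of this basis. Extend it to $\R^d$ by taking its supremum over the dominated points of $E$, or its infimum over $E$ if there are none. The extension is monotone, hence differentiable almost everywhere. By Lebesgue's density theorem, $u$ is approximately differentiable at almost every point of $E$. The same argument applies to $v$. Since $\mu_S,\nu_T$ have densities, $\sigma$-almost every $(s,t)$ lies in $\Gamma\cap\Omega$, with $u$ approximately differentiable at $s$ and $v$ at $t$. Fix such a pair.

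For any $h\in\R^d$ there are $h_r\to h$, as $r\downarrow0$, with $u(s+rh_r)=u(s)+r\nabla u\cdot h+o(r)$. If $\nabla_sV\cdot h>0$, then \eqref{eq_base_mono} gives $u(s+rh_r)\ge U(s+rh_r,t)$ for small $r$. Thus $u(s)=U(s,t)$ and $(\nabla u-\nabla_sU)\cdot h\ge0$. As $h$ ranges over an open half-space,
\[
\nabla u-\nabla_sU=\lambda\nabla_sV\qquad\text{for some }\lambda\ge0 .
\]
Symmetrically, $v(t)=V(s,t)$ and $\nabla v-\nabla_tV=\lambda'\nabla_tU$ for some $\lambda'\ge0$.

Now apply \eqref{eq_base_cover} at $(s+rh_r,\,t+rh'_r)$, where $h'_r\to h'$ is chosen in the same way for $v$. Put $z=\nabla_sV\cdot h$ and $w=\nabla_tU\cdot h'$, which can be any real numbers. Letting $r\downarrow0$, we find that $\lambda z\ge w$ or $\lambda'w\ge z$. Taking $w\downarrow\lambda z$ yields $\lambda\lambda'z\ge z$ for both $z=1$ and $z=-1$. Hence $\lambda\lambda'=1$, and \eqref{eq_foc} holds exactly for $\omega=1/(1+\lambda)$. \qed

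\subsection{Proof of Theorem~\ref{th_main}}

Extend $\phi,\psi$ continuously to all $s,t\in\R^d$, with $|\phi|,|\psi|\le M$. By $\delta_k$-stability,
\begin{equation}\label{eq_cover}
u_k(x)\ge U_k(x,y)-\delta_k\quad\text{or}\quad v_k(y)\ge V_k(x,y)-\delta_k
\end{equation}
for all $x\in\R^d\times A$ and $y\in\R^d\times B$. Every point of $\supp\sigma$ is a limit of the major characteristics of points of $\supp\pi_k$. A pair blocking $\sigma$ would therefore contradict $\delta_k$-stability for large $k$. So $\sigma$ is stable. From now on we assume that it is regular. Unless stated otherwise, $(x,y)=(s,a,t,b)$ is drawn from $\pi_k$.

\begin{lemma}\label{lm_convergence}
The quantities $t-\theta(s)$, $s-\theta^{-1}(t)$, $\omega_X(s)+\omega_Y(t)-1$, and $\|\nu_t-\nu_{\theta(s)}\|_{TV}$ are $o_P(1)$, and $\int\Phi\diff\pi_k\to\int\Phi\diff\pi$. Moreover, $u_k(s,a)\to u(s)$ in $\mu$-probability and $v_k(t,b)\to v(t)$ in $\nu$-probability.
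\end{lemma}

\begin{proof}
Let $H_1,H_2$ be Borel maps from $S,T$ to separable Banach spaces. They are limits of continuous maps in $\mu_S$-probability and $\nu_T$-probability. Since the marginals of $\pi_k$ converge in total variation, the law of $(x,y,H_1(s),H_2(t))$ under $\pi_k$ converges weakly to its law under $\pi$. This proves the first sentence, if we regard $\nu_t$ as an element of $L^1(\nu_B)$.

It follows that $u_k(x)\le U_k(x,y)=u(s)+o_P(1)$. For the reverse inequality, fix $(s,t)$ at which Proposition~\ref{pr_weights} holds, and any $x=(s,a)$. The function $v-V(s,\cdot)$ vanishes at $t$ and has a nonzero approximate gradient there. So there are $t'$ arbitrarily close to $t$ with $v(t')<V(s,t')$. Choose $(x'_k,y'_k)\in\supp\pi_k$ whose major characteristics converge to a pair $(s',t')$ with $V(s',t')=v(t')$. For large $k$, we have $v_k(y'_k)<V_k(x,y'_k)-\delta_k$. By \eqref{eq_cover}, $\liminf u_k(x)\ge U(s,t')$. Now let $t'\to t$. The argument for $v_k$ is symmetric.
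\end{proof}

For almost every $s$, choose measurably a signed coordinate vector $e(s)$ such that
\[
\kappa(s)=(1-\omega_X(s))\,\nabla_sV(s,\theta(s))\cdot e(s)>0,
\]
and put $\zeta_X(s)=e(s)/\kappa(s)$. For $z\ge0$, define
\[
P_k(x,z)=\omega_X(s)\left(\frac{u_k(s+\ep_kz\,\zeta_X(s),\,a)-u_k(s,a)}{\ep_k}-z\,\zeta_X(s)\cdot\nabla_sU(s,\theta(s))\right).
\]
On the event $u_k(x)=+\infty$, whose probability vanishes, set $P_k=0$. Define $\zeta_Y(t)$ and $Q_k(y,w)$ by exchanging the roles of the two sides. Write $[\,\cdot\,]_0^K$ for truncation to $[0,K]$. The next lemma bounds the average slope of payoffs at scale $\ep_k$.

\begin{lemma}\label{lm_slope}
For $0<L\le K<\infty$,
\[
\limsup_{k\to\infty}\int_X\int_0^L[P_k(x,z)]_0^K\diff z\diff\mu(x)\le \frac{L^2}{2},
\]
and the same holds for $Q_k$.
\end{lemma}

\begin{proof}
Pass to a subsequence attaining the upper limit. By Lemma~\ref{lm_convergence}, we may assume that two convergences hold for $\mu$-almost every $x$: $u_k(x)\to u(s)$, and the distance from $\theta(s)$ to the set of major characteristics of the partners of $x$ in $\supp\pi_k$ tends to zero.

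By the theorems of Egorov, Lusin, and Federer, all but an arbitrarily small part of $\mu$ is carried by finitely many disjoint compact sets $G$ with the following properties. On $G$, both convergences are uniform; $e(s)=e$ is constant; $\theta$ and $\omega_X$ are continuous; $(s,\theta(s))\in\Omega$ and \eqref{eq_foc} holds; and $u$ and $\nabla u$ agree with a continuously differentiable function $\tilde u$ and its gradient. Since the integrand is bounded, it suffices to bound the upper limit of the integral over $G$ by $\mu(G)L^2/2$.

On $G$, put $c(s)=\nabla_sU(s,\theta(s))\cdot e$ and $p(s)=\nabla\tilde u(s)\cdot e-c(s)$. By \eqref{eq_foc}, $p=\kappa/\omega_X>0$. Define
\[
D_k(x,r)=\frac{u_k(s+\ep_kre,\,a)-u_k(s,a)}{\ep_k}-rc(s),
\]
so that $P_k(x,z)=\omega_XD_k(x,z/\kappa)$. We claim that for all $r,R>0$ and every integrable $\chi\ge0$,
\begin{equation}\label{eq_claim}
\limsup_{k\to\infty}\int_G\chi\,[D_k(x,r)]_0^R\diff s\diff\mu_A(a)\le r\int_G\chi\,p\diff s\diff\mu_A(a).
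\end{equation}
Given the claim, take $R=K/\min_G\omega_X$, substitute $z=\kappa r$, and apply the reverse Fatou lemma in $r$. The upper limit over $G$ is then at most
\[
\int_G\int_0^{L/\kappa}\kappa\,\omega_X\,p\,r\diff r\diff\mu=\mu(G)\,L^2/2 .
\]

It remains to prove \eqref{eq_claim}. By approximation in $L^1$, we may take $\chi$ to be the indicator of a compact set. By Fubini's theorem and the reverse Fatou lemma, it then suffices to prove the one-dimensional inequality for a compact set $C\subset G$ on which $a$ is fixed and $s$ moves along a line parallel to $e$. Identify the points of this line with their coordinate $\rho$ in the direction $e$.

Fix $\eta>0$. There is $h_0>0$ such that, for all large $k$,
\begin{equation}\label{eq_monotone}
u_k(\rho+h)\ge u_k(\rho)+(c(\rho)-\eta)h\qquad\text{whenever }\rho\in C\text{ and } r\ep_k\le h\le h_0 .
\end{equation}
To see this, let $y$ be a partner of $\rho$ whose major characteristic is closest to $\theta(\rho)$. Moving from $\rho$ to $\rho+h$ with $y$ fixed raises $V$ by at least a fixed positive multiple of $h$, and changes $U$ by at least $(c(\rho)-\eta/2)h$. The changes in $\ep_k\phi$ and $\ep_k\psi$ are at most $h/r$ times a modulus of continuity evaluated at $h_0$, and $\delta_k/h\le\delta_k/(r\ep_k)\to0$. So, for small $h_0$ and large $k$, the second alternative in \eqref{eq_cover} fails for the pair $(\rho+h,y)$. The first alternative, together with $u_k(\rho)\le U_k(\rho,y)$, gives \eqref{eq_monotone}.

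Decrease $h_0$ so that, on any interval $I$ of length at most $h_0$ that meets $C$, the function $\nabla\tilde u\cdot e$ varies by at most $\eta$, and so does $c$ on $C\cap I$. Cover $C$ by finitely many disjoint such intervals, of total length at most $|C|+\eta$. For each of them, pick $\rho_I\in C\cap I$ and put
\[
w_k(\rho)=u_k(\rho)-(c(\rho_I)-2\eta)\rho .
\]
Since $u_k\to\tilde u$ uniformly on $C$, the oscillation of $w_k$ on $C\cap I$ is at most $(p(\rho_I)+3\eta)|I|+o(1)$.

By \eqref{eq_monotone}, $w_k$ is nondecreasing on the intersection of $C\cap I$ with any arithmetic progression of step $r\ep_k$. Consider its increments between consecutive terms of the progression that both lie in $C\cap I$. They add up to at most the oscillation, and each is at least $\ep_kD_k(\rho,r)_+$. Integrating over the starting point of the progression in $[0,r\ep_k)$, we get
\[
\int_{\{\rho\,:\ \rho,\ \rho+r\ep_k\in C\cap I\}}D_k(\rho,r)_+\diff\rho\le r\,(p(\rho_I)+3\eta)|I|+o(1).
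\]
The remaining points of $C\cap I$ have measure $o(1)$, by continuity of translations in $L^1$, and the truncated integrand is at most $R$ there. Summing over $I$ and letting $\eta\downarrow0$ gives the bound $r\int_Cp$.
\end{proof}

We next expand \eqref{eq_cover} around the random couple $(x,y)$. Fix $K$. With probability arbitrarily close to one for large $k$, the pair $(s,t)$ lies in a fixed compact subset of $\Omega$ and $\zeta_X,\zeta_Y$ are bounded. By Lemma~\ref{lm_convergence} and the normalization of $\zeta_X,\zeta_Y$,
\[
\omega_X(s)\,\zeta_Y(t)\cdot\nabla_tU(s,t)=1+o_P(1),\qquad \omega_Y(t)\,\zeta_X(s)\cdot\nabla_sV(s,t)=1+o_P(1).
\]
Apply \eqref{eq_cover} to the types $(s+\ep_kz\zeta_X,a')$ and $(t+\ep_kw\zeta_Y,b')$, and expand $U,V$ to first order. We find that
\begin{equation}\label{eq_master}
\begin{aligned}
\text{either}\quad&\hat u_k(a')+P_k((s,a'),z)\ge w+\omega_X\phi(s,a',t,b')-o_P(1),\\
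\text{or}\quad&\hat v_k(b')+Q_k((t,b'),w)\ge z+\omega_Y\psi(s,a',t,b')-o_P(1).
\end{aligned}
\end{equation}
The errors are uniform over $z,w\in[0,K]$ and over all $a',b'$ for which $u_k(s,a')$ and $v_k(t,b')$ are finite. For the couple's own traits, the definition of $u_k,v_k$ gives
\begin{equation}\label{eq_own}
\hat u_k(a)\le\omega_X\phi(x,y),\qquad \hat v_k(b)\le\omega_Y\psi(x,y).
\end{equation}

\begin{lemma}\label{lm_linear}
For every $K>0$, $P_k(x,z)\to z$ in measure with respect to $\mu\otimes\mathrm{Leb}$ on $X\times[0,K]$. Likewise, $Q_k(y,w)\to w$.
\end{lemma}

\begin{proof}
Write $P(z)=[P_k(x,z)]_0^K$ and $Q(w)=[Q_k(y,w)]_0^K$. By \eqref{eq_master} and \eqref{eq_own}, for all $z,w\in[0,K]$, either $P(z)\ge w-o_P(1)$ or $Q(w)\ge z-o_P(1)$. Comparing areas in $[0,L]^2$, where $L\le K$, and taking expectations, we obtain
\begin{equation}\label{eq_young}
\liminf_{k\to\infty}\ \E\int_0^L\big(\min\{P(z),L\}+\min\{Q(z),L\}\big)\diff z\ge L^2 .
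\end{equation}
By Lemma~\ref{lm_slope} and the convergence of the marginals, $\limsup\E\int_0^L(P+Q)\diff z\le L^2$. Therefore $\E\int_0^L(P(z)-L)_+\diff z\to0$ for every $L\le K$.

Apply this to $L=jK/N$ for $j=1,\dots,N$. For $z\in[L-K/N,L]$, we have $(P(z)-z)_+\le(P(z)-L)_++K/N$. Since $N$ is arbitrary, $\E\int_0^K(P(z)-z)_+\diff z\to0$. The same holds for $Q$. By \eqref{eq_young} with $L=K$, the negative parts of $P(z)-z$ and $Q(z)-z$ also tend to zero in $L^1$. Finally, truncation does not affect convergence to a point of $(0,K)$.
\end{proof}

\begin{proof}[Proof of part 2]
Take $K=4M+4$. Let $(a',b')$ be any random traits, defined jointly with $(x,y)$, such that the laws of $(s,a')$ and $(t,b')$ converge to $\mu$ and $\nu$ in total variation. This includes the traits in the statement and the couple's own traits. Put
\[
J_X=\hat u_k(a')-\omega_X\phi(s,a',t,b'),\qquad J_Y=\hat v_k(b')-\omega_Y\psi(s,a',t,b').
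\]
By \eqref{eq_master} and Lemma~\ref{lm_linear}, for each $\eta>0$ the set
\begin{equation}\label{eq_bad}
\{(z,w)\in[0,K]^2\colon\ J_X+\eta<w-z<-J_Y-\eta\}
\end{equation}
has area $o_P(1)$. Note that if $I\subset[-K+1,K-1]$ is an interval, then the set of $(z,w)\in[0,K]^2$ with $w-z\in I$ has area at least $|I|$.

First apply this to the pair $(a',b)$. Then $J_Y\le2M$ by \eqref{eq_own}. If also $J_X<-2M-3$, the set \eqref{eq_bad} with $\eta=1$ has area at least one. Hence, arguing symmetrically for $(a,b')$,
\begin{equation}\label{eq_tight}
\hat u_k(a')\ge-3M-3\qquad\text{and}\qquad\hat v_k(b')\ge-3M-3
\end{equation}
with probability tending to one.

Return to $(a',b')$. On the event \eqref{eq_tight}, $J_X$ and $J_Y$ are at least $-K+1$. If in addition $J_X+J_Y<-3\eta$, the set \eqref{eq_bad} has area at least $\eta$. Thus $J_X+J_Y\ge-o_P(1)$, which is the inequality in part~2. Taking $(a',b')=(a,b)$ and using \eqref{eq_own} gives the equality.
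\end{proof}

\begin{proof}[Proof of part 1]
By the measurable maximum theorem, we can choose measurably a solution $\gamma_s$ of \eqref{eq_ot} at $(s,\theta(s))$. Given $(x,y)$, draw $(a',b'')$ from $\gamma_s$. Then use a maximal coupling to replace $b''$ by a trait $b'$ with conditional law $\nu_t$. By Lemma~\ref{lm_convergence}, $b'=b''$ with probability tending to one, and
\begin{equation}\label{eq_value}
\E\,\Phi(s,a',t,b')\to\iint\Phi\diff\gamma_s\diff\sigma(s,t).
\end{equation}

Put $\Delta_X=\hat u_k(a')-\hat u_k(a)$ and $\Delta_Y=\hat v_k(b')-\hat v_k(b)$, setting each to zero if one of its terms is infinite. By part~2,
\begin{equation}\label{eq_delta}
\Delta_X+\Delta_Y\ge\Phi(s,a',t,b')-\Phi(s,a,t,b)-o_P(1).
\end{equation}
The variable $\Delta_X=\omega_X(s)\,(u_k(s,a')-u_k(s,a))/\ep_k$ depends only on $(s,a,a')$, and changes sign when $a$ and $a'$ are exchanged. The law of $(s,a,a')$ converges in total variation to the law under which $a,a'$ are independent draws from $\mu_s$. So the law of $\Delta_X$ is within $o(1)$ in total variation of a symmetric law.

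By \eqref{eq_own} and \eqref{eq_tight}, $\Delta_X\ge-K$ with probability tending to one. By symmetry, the same is true of $|\Delta_X|\le K$, and the truncation of $\Delta_X$ to $[-K,K]$ has expectation $o(1)$. The same holds for $\Delta_Y$. We may therefore truncate both variables in \eqref{eq_delta} and take expectations. With \eqref{eq_value} and Lemma~\ref{lm_convergence}, this gives
\[
\int\Phi\diff\pi\ge\iint\Phi\diff\gamma_s\diff\sigma(s,t).
\]
Since $\sigma$ is one-to-one, $\pi(\,\cdot\mid s,t)$ belongs to $\Pi(\mu_s,\nu_t)$ almost surely, so its value in \eqref{eq_ot} is at most that of $\gamma_s$. The two values must then be equal almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{th_welfare}}

Let $F,G$ be the distribution functions of $s,t$. By independence, $W^*$ is the maximum of $\frac12\int(\phi+\psi)\diff\gamma$ over $\Pi(\mu_A,\nu_B)$. Let $\gamma^*$ attain it.

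\medskip\noindent\textit{Part 1.}
Write $q=\phi=\psi$ and $H=s+t+\ep q$. Both sides rank partners by $H$. Fix $m\in(0,1)$, and let $\tau$ be the $m$-quantile of $H$ under $\pi$. Let $X_\tau,Y_\tau$ be the projections of $\supp\pi\cap\{H\le\tau\}$. Each has mass at least $m$, and stability implies that $H\le\tau$ on all of $X_\tau\times Y_\tau$. Define
\[
\alpha(a)=\tau-\max_{(t,b)\in Y_\tau}\big(t+\ep q(a,b)\big),\qquad \beta(b)=\tau-\max_{a\in A}\big(\alpha(a)+\ep q(a,b)\big).
\]
Both functions have oscillation at most $\ep$. We have $s\le\alpha(a)$ on $X_\tau$, $t\le\beta(b)$ on $Y_\tau$, and $\alpha+\beta+\ep q\le\tau$ everywhere. Integrating the last inequality against $\gamma^*$ gives $\bar\alpha+\bar\beta+\ep W^*\le\tau$, where bars denote means.

Let $\tilde F(z)$ be the supremum of $\E F(z+Z)$ over mean-zero random variables $Z$ with values in an interval of length $\ep$. This is a continuous distribution function with compact support. Define $\tilde G$ in the same way. Then $m\le\int F(\alpha(a))\diff\mu_A\le\tilde F(\bar\alpha)$, and similarly $m\le\tilde G(\bar\beta)$. In terms of quantile functions,
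\[
\tau\ge\tilde F^{-1}(m)+\tilde G^{-1}(m)+\ep W^* .
\]
Integrating over $m$ and subtracting the means of $s$ and $t$, we obtain
\begin{equation}\label{eq_area}
\ep W(\pi)\ge\ep W^*-\int_\R(\tilde F-F)-\int_\R(\tilde G-G).
\end{equation}

If $Z$ has mean zero and values in $[-l,\ep-l]$, then for $c\ge0$ convexity gives
\[
\E(Z-c)_+\le \frac{l\,(\ep-l-c)_+}{\ep}\le\frac{(\ep-c)_+^2}{4\ep}.
\]
The same bound holds for $-Z$. Hence $0\le\E(c+Z)_+-c_+\le(\ep-|c|)_+^2/(4\ep)$ for every real $c$. Now $F(z)=\int(z-r)_+\diff f(r)$, so
\[
\tilde F(z)-F(z)\le\int\frac{(\ep-|z-r|)_+^2}{4\ep}\,(\mathrm{d}f)_+(r).
\]
The kernel integrates to $\ep^2/6$ in $z$, and the positive part of $\mathrm{d}f$ has mass $\|f'\|/2$. Thus $\int(\tilde F-F)\le\ep^2\|f'\|/12$. The same bound for $G$ and \eqref{eq_area} prove part~1.

\medskip\noindent\textit{Part 2.}
Let $u_\ep(x)$ and $v_\ep(y)$ be the lowest utilities on $\supp\pi$, so that \eqref{eq_cover} holds for them with zero tolerance. Fix $x=(s,a)\in\supp\mu$. Every $y$ with $t>u_\ep(x)$ has $v_\ep(y)\ge s$, so all its partners have quality at least $s-\ep$. Comparing masses gives $F(u_\ep(x))\ge F(s-\ep)$. Since $F$ is strictly increasing on its support and $u_\ep(x)$ is not below that support, $u_\ep(x)\ge s-\ep$. Symmetrically, $v_\ep(y)\ge t-\ep$.

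Fix $(a,b)\in\supp\gamma^*$. Put $P(s)=u_\ep(s,a)-\ep\phi(a,b)$ and $Q(t)=v_\ep(t,b)-\ep\psi(a,b)$. Then $P(s)-s$ and $Q(t)-t$ are at least $-2\ep$, and hence
\[
P(s)-s\ge-2\ep+\int_{-2\ep}^{2\ep}\mathbf 1_{\{P(s)\ge s+r\}}\diff r,\qquad
Q(t)-t\ge-2\ep+\int_{-2\ep}^{2\ep}\mathbf 1_{\{Q(t)\ge t-r\}}\diff r .
\]
By stability, at least one of the two indicators equals one when $t=s+r$. Also, $\int\min\{f(s),f(s+r)\}\diff s\ge1-|r|\,\|f'\|/2$. Therefore
\[
\int(P(s)-s)f(s)\diff s+\int(Q(t)-t)f(t)\diff t\ge-\frac{\|f'\|}{2}\int_{-2\ep}^{2\ep}|r|\diff r=-2\ep^2\|f'\| .
\]
Integrate against $\gamma^*$. Since $u_\ep\le U_\ep$ and $v_\ep\le V_\ep$ on $\supp\pi$, the left-hand side becomes at most $2\ep(W(\pi)-W^*)$. \qed

\subsection{Proof of Theorem~\ref{th_finite}}

We turn each stable matching of the finite market into a nearby matching to which Theorem~\ref{th_main} applies. The treatment of shocks adapts the random graph argument of Lee (2017).

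Partition $X$ and $Y$ into at most $N_n$ cells each, using a grid of side $\rho_n$ for major characteristics and finite Borel partitions of $A,B$ whose mesh tends to zero. Put $m_n=0$ in case~1 and $m_n=\lceil3\ln n/(c\rho_n^\beta)\rceil$ in case~2. If $\rho_n/\ep_n$ and the mesh tend to zero slowly enough, our assumptions give $N_n(m_n+1)=o(n)$. Since $U,V$ are Lipschitz and $\phi,\psi$ are uniformly continuous, $U_{\ep_n}$ and $V_{\ep_n}$ vary by at most some $r_n=o(\ep_n)$ on the closure of each product of two cells.

In case~2, with probability tending to one, any two groups of $m_n$ agents from opposite sides contain a pair whose shocks both exceed $-\rho_n$. Indeed, by the union bound, this fails with probability at most
\[
n^{2m_n}\exp(-c\rho_n^\beta m_n^2)\le n^{-m_n}.
\]
We work on this event.

Take any stable matching. Call utility net of the shock systematic. In each cell, mark the $m_n$ agents with the lowest systematic utilities, or all agents if there are fewer. Delete every couple with a marked member; there are $o(n)$ such couples. The remaining couples are $(r_n+\rho_n)$-stable for the systematic utilities. This is clear in case~1. In case~2, suppose that two remaining agents would both gain more than $r_n+\rho_n$ by matching. Then any two marked agents from their respective cells would both gain more than $\rho_n$. One such pair has both shocks above $-\rho_n$. As their current shocks are nonpositive, this pair blocks, a contradiction.

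Replace each remaining couple, with cells $C$ and $C'$, by the measure $\mu(\,\cdot\mid C)\otimes\nu(\,\cdot\mid C')$, and average over these couples. The resulting matching is $(3r_n+\rho_n)$-stable and is within $o(1)$ of the original one in the Prokhorov distance. If $n_C$ is the number of sampled agents in $C$, its first marginal is within
\[
\sum_C\left|\frac{n_C}{n}-\mu(C)\right|+o(1)
\]
of $\mu$ in total variation. By the Cauchy--Schwarz inequality, the sum has expectation at most $\sqrt{N_n/n}\to0$. The same holds for $\nu$. None of these bounds depends on the stable matching chosen.

Every subsequence of market sizes thus has a further subsequence along which, almost surely, these errors vanish and the event above eventually holds. Along it, any choice of stable matchings yields an asymptotically stable sequence. By Theorem~\ref{th_main}, all its limit points lie in $\Pi^*$. By compactness, the largest distance from a stable matching to $\Pi^*$ tends to zero almost surely along this subsequence. This proves convergence in probability. \qed

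\end{document}
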